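# Trimmed means attain the Gaussian rate exactly in spaces of cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

A functional trimmed mean discards some curves and averages the rest. We determine the norms in which such an estimate can match, up to constants, the accuracy that the sample mean has for Gaussian data. The data lie in a separable Banach space, a small fraction of them may be replaced arbitrarily, and their unknown covariance is only assumed to be that of some Gaussian element of the space. In spaces of cotype 2, one randomized ordering of the sample, free of tuning constants, gives trimmed means with the Gaussian rate. In every other space, no estimate in the linear span of the data has this rate uniformly over the laws. In function spaces of finite cotype, such as $L^p$ with $2<p<\infty$, the rate is recovered by also Winsorizing a bounded number of values at each time. Without finite cotype, and also in some uniformly convex spaces, no estimate attains it.

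**Key Words:** Cotype, functional data, order statistics, robust estimation, trimmed means.
**AMS subject classification:** 62G35, 62R10, 60B11.

## 1 Introduction

On the real line, a suitably trimmed mean behaves as if the data were normal. If the variance $\sigma^2$ is finite and $m$ of the $n$ observations are corrupted, its error is at most of order $\sigma\sqrt{m/n}$ with probability $1-e^{-m}$ (Lugosi and Mendelson 2021, Oliveira and Resende 2023).

Fraiman and Muniz (2001) carried trimming over to curves. They ordered the sample by an integrated depth, averaged the deepest curves, and found by simulation that the result is efficient and robust. Other orderings were proposed by López-Pintado and Romo (2009) and Gervini (2012), among many others. These methods keep or discard each curve as a whole. We ask whether an estimate of this kind can inherit the univariate guarantee, for the best possible ordering.

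Let $G$ be a centered Gaussian element with the covariance of the data. Put $\gamma^2=E\|G\|^2$, and let $\sigma^2$ be the largest variance of a linear functional of norm one. The natural target is the *Gaussian rate*

$$\frac{\gamma+\sigma\sqrt m}{\sqrt n}. \tag{1.1}$$

This is the accuracy of the mean of an uncontaminated Gaussian sample at confidence $1-e^{-m}$. Depersin and Lecué (2022b) show, for every norm on $\mathbb R^d$, that its order cannot be improved even for such samples. Three lines of work are close to our question.

**General norms.** Lugosi and Mendelson (2019), Depersin and Lecué (2022b) and Oliveira and Resende (2023) obtain bounds like (1.1) that involve the expected error $E\|\bar X_n-\mu\|$ of the sample mean. This term can exceed $\gamma/\sqrt n$ by an arbitrary factor, and Oliveira and Resende (2023, Remark 1) ask whether it is optimal. Their estimates need not be averages of observations. Bartl and Mendelson (2025) obtain a Gaussian term by chaining, given a metric equivalent to the $L^2$ metric of the unknown law.

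**Filtering.** In Euclidean space, Diakonikolas et al. (2019) remove points with large principal component scores, and Prasad, Balakrishnan and Ravikumar (2019) remove them one at a time. Diakonikolas, Kane and Pensia (2020) prove that filtering attains (1.1) up to a logarithm. They remove the logarithm by first averaging the data in blocks that depend on $m$.

**Cotype.** Every law with a Gaussian covariance satisfies the central limit theorem if and only if the space has cotype 2 (Ledoux and Talagrand 1991, Chapters 9 and 10). In these spaces $E\|\bar X_n-\mu\|$ is at most of order $\gamma/\sqrt n$, so the results for general norms already give some estimate with rate (1.1). This leaves open what trimming can do there, and what any estimate can do elsewhere.

We prove that trimmed means attain (1.1) if and only if the space has cotype 2. Among Banach function spaces, we prove that some estimate attains (1.1) if and only if the cotype is finite. For the usual norms the conclusions are as follows.

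| Norm of the error | Rate attained by a trimmed mean | Rate attained by some estimate |
|---|---|---|
| $L^p$, $1\le p\le2$ | yes | yes |
| $L^p$, $2<p<\infty$ | no | yes |
| supremum | no | no |

The positive result in the second row removes the term $E\|\bar X_n-\mu\|$ from the earlier bounds. It needs no knowledge of the covariance, and its constants do not depend on any dimension. We also show that outside function spaces even uniform convexity does not make (1.1) attainable.

The estimates are defined in Section 2 and the theorems are stated in Section 3. Section 4 gives two examples. The proofs are collected in the Appendix.

## 2 Order statistics and trimmed means in a Banach space

Let $B$ be a real separable Banach space, $U$ the unit ball of its dual, and $Y_1,\dots,Y_n\in B$ the observations. An *estimate* is a Borel function of the observations and, possibly, of an independent randomization. It is a *trimmed mean* if it is always the average of a subsample.

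For a nonempty $I\subset\{1,\dots,n\}$ and $f\in U$, write

$$\bar Y_I=\frac1{|I|}\sum_{i\in I}Y_i,\qquad V_I(f)=\sum_{i\in I}f(Y_i-\bar Y_I)^2 .$$

Start from $I=\{1,\dots,n\}$ and repeat two steps until $I$ is empty.

1. By any measurable rule, choose $f\in U$ with $V_I(f)\ge\frac12\sup_UV_I$.
2. Remove one index from $I$, choosing $i$ with probability $f(Y_i-\bar Y_I)^2/V_I(f)$. If $V_I(f)=0$, choose uniformly.

Listing the curves in reverse order of removal gives order statistics $Y^{(1)},\dots,Y^{(n)}$, from the innermost to the outermost. The corresponding trimmed means are

$$\hat\mu_k=\frac1{n-k}\sum_{i=1}^{n-k}Y^{(i)}. \tag{2.1}$$

This is the one-at-a-time filter mentioned above, written for a general norm and run without a stopping rule.

We call $B$ a *function space* if it is continuously included in $L^1[0,1]$ and has the following property: if $x$ is measurable, $y\in B$ and $|x|\le|y|$, then $x\in B$ and $\|x\|\le\|y\|$. Examples are $L^p$ for $p<\infty$ and the separable Orlicz and Lorentz spaces.

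In a function space we define a second estimate, which depends on integers $k$ and $a$. Let $|I|=n-k>2a$. At each $t$, Winsorize the values $Y_i(t)$, $i\in I$, by clipping them to the interval between their $(a+1)$th smallest and $(a+1)$th largest. Call the resulting curves $z_i^I$, their average $\bar z^I$, and their pointwise range $R^I=\max_iz_i^I-\min_iz_i^I$. Set

$$D(I)=\max_{J\subset I,\ |J|\le k}\Big\|\sum_{i\in J}(z_i^I-\bar z^I)\Big\|+a\|R^I\|,\qquad \tilde\mu_{k,a}=\bar z^{\hat I}, \tag{2.2}$$

where $\hat I$ minimizes $D$, with ties broken in a fixed order. The first term of $D$ measures how far the average moves when $k$ more curves are deleted. It is the resilience criterion of Steinhardt, Charikar and Valiant (2018). For $a=0$ there is no Winsorizing, and (2.2) defines a trimmed mean in any Banach space.

**Remark 2.1.** For curves recorded on a grid and the $L^p$ norm with $1\le p\le2$, the ordering takes expected polynomial time. When $p=2$, step 1 asks for a first principal component. When $p<2$, it follows from the semidefinite relaxation of Nesterov (1998), whose randomized rounding loses only a factor $2/\pi$. We make no computational claim for (2.2).

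## 3 Optimality results

We work under two assumptions, where $m\ge1$ is an integer.

**H1.** $X_1,\dots,X_n$ are independent copies of a random element $X$ of $B$. There are $\mu\in B$ and a centered Gaussian element $G$ of $B$ with $Ef(X)=f(\mu)$ and $\operatorname{Var}f(X)=Ef(G)^2$ for all $f\in U$.

**H2.** $Y_i=X_i$ except for at most $m$ indices. These indices and the new values may depend on the whole sample, but not on the randomization of the estimate.

As before, $\gamma^2=E\|G\|^2$ and $\sigma^2=\sup_UEf(G)^2\le\gamma^2$. No moment of $\|X\|$ is assumed. The letters $C,C_0,C_1,\dots$ denote universal constants, and $C$ may change from line to line.

A class of estimates *attains the Gaussian rate* in $B$ if there is $L=L(B)$ with the following property. For all $m\ge1$ and $n\ge Lm$, the class contains an estimate $\hat\mu$ such that, whenever H1 and H2 hold,

$$P\left(\|\hat\mu-\mu\|\le L\,\frac{\gamma+\sigma\sqrt m}{\sqrt n}\right)\ge1-e^{-m}.$$

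The estimate may depend on $B$, $n$ and $m$, but not on the law.

Recall that $B$ has *cotype* $q\in[2,\infty)$ with constant $\kappa$ if, for all finite families $(x_l)$ and independent standard normal $g_l$,

$$\Big(\sum\|x_l\|^q\Big)^{1/q}\le\kappa\Big(E\Big\|\sum g_lx_l\Big\|^2\Big)^{1/2}.$$

The smallest cotype of $L^p$ is $\max(2,p)$, and $C[0,1]$ has no finite cotype.

**Theorem 3.1.** *Trimmed means attain the Gaussian rate in $B$ if and only if $B$ has cotype 2. More precisely:*

*(a) Let $B$ have cotype 2 with constant $\kappa$. Under H1 and H2, if $C_0m\le k\le n/2$, then with probability at least $1-e^{-m}$,*

$$\|\hat\mu_k-\mu\|\le C\,\frac{\kappa\gamma+\sigma\sqrt k}{\sqrt n}.$$

*(b) Suppose that $B$ does not have cotype 2. For all $n\ge1$, $L\ge1$ and $\beta>0$ there is a finitely supported law, symmetric about $\mu$, such that*

$$P\big(\operatorname{dist}(\mu,\operatorname{span}\{X_1,\dots,X_n\})\le L\gamma\big)\le\beta.$$

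*(c) Fix $n\ge1$ and $L\ge1$. Suppose that for every finitely supported law, the affine hull of $X_1,\dots,X_n$ is within $L\gamma$ of $\mu$ with probability at least $1/2$. Then $B$ has cotype 2 with constant $8n^2L$.*

One ordering serves for all the levels $k$ in (a). Part (c), applied at a fixed sample size, shows that the linear dependence on $\kappa$ cannot be improved.

Part (b) involves no contamination, and it holds even if the weights of the curves are chosen with knowledge of $\mu$. It therefore covers every depth-weighted mean and every L-estimate built on an ordering of the curves.

A function space has finite cotype if and only if it is *$q$-concave* for some integer $q\ge2$ (Lindenstrauss and Tzafriri 1979, Section 1.f). This means that for some $M\ge1$ and all finite families,

$$\Big(\sum\|x_l\|^q\Big)^{1/q}\le M\Big\|\Big(\sum|x_l|^q\Big)^{1/q}\Big\|. \tag{3.1}$$

In $L^p$ one can take $q=\max(2,\lceil p\rceil)$ and $M=1$.

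**Theorem 3.2.** *In a function space, the Gaussian rate is attained by some class of estimates if and only if the cotype is finite. More precisely:*

*(a) Let the function space $B$ satisfy (3.1). Under H1 and H2, if $20m\le k\le n/4$ and $n>16q$, then with probability at least $1-e^{-m}$,*

$$\|\tilde\mu_{k,2q}-\mu\|\le C\,\frac{qM\gamma+\sigma\sqrt k}{\sqrt n}.$$

*(b) Let $B$ be any separable Banach space without finite cotype. For all $n\ge1$, $L\ge1$, $\beta>0$ and every estimate $\hat\mu$, there is a finitely supported law for which, without contamination,*

$$P(\|\hat\mu-\mu\|\le L\gamma)\le\beta.$$

Thus in $L^p$, $p>2$, it suffices to alter at most $4\lceil p\rceil$ values at each time in addition to discarding curves. This number does not grow with the sample size, the number of outliers or the confidence level.

The restriction to function spaces cannot be dropped.

**Theorem 3.3.** *For every $q>4$ there is a separable uniformly convex space of cotype $q$ in which the conclusion of Theorem 3.2(b) holds.*

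We do not know whether such a space exists for $2<q\le4$.

**Remark 3.1.** Trimming still has a guarantee in every separable Banach space, including $C[0,1]$. Suppose that H1 and H2 hold, $E\|X\|<\infty$ and $20m\le k\le n/4$. Then with probability at least $1-e^{-m}$,

$$\|\tilde\mu_{k,0}-\mu\|\le C\big(E\|\bar X_n-\mu\|+\sigma\sqrt{k/n}\big).$$

So an average of observed curves attains the bound of Depersin and Lecué (2022b).

## 4 Two examples

**Curves with one narrow peak.** Let $2<p<\infty$ and split $[0,1]$ into $d\ge n^2$ equal cells. Let $X$ equal $\pm\sqrt d$ on one cell and zero elsewhere, with the cell and the sign chosen uniformly. Then $\mu=0$ and $G(t)$ is standard normal, so $\gamma\le\sqrt p$ in $L^p$.

With probability at least $1/2$ the $n$ peaks fall in different cells. In that case, whenever $\sum c_i=1$,

$$\Big\|\sum c_iX_i\Big\|_p=d^{1/2-1/p}\Big(\sum|c_i|^p\Big)^{1/p}\ge\frac{(d/n)^{1/2-1/p}}{\sqrt n}.$$

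The error of every trimmed mean therefore tends to infinity with $d$, and so does $E\|\bar X_n-\mu\|_p$. The bound of Theorem 3.2(a) stays of order $n^{-1/2}$ for fixed $p$ and $k$.

**Orderings based on pointwise ranks.** Consider a weighted average whose weights sum to one and are determined by the ranks of $Y_1(t),\dots,Y_n(t)$, $t\in[0,1]$. The estimate of Fraiman and Muniz is of this type. Such an estimate fails to attain the Gaussian rate even in $L^2$.

Indeed, let the $X_i$ be Brownian motions. By symmetry and Blumenthal's zero-one law, each of them is almost surely strictly above all the others on some open interval. Choose a curve with nonzero weight and add a positive continuous bump on such an interval. No rank changes, so this one outlier moves the estimate arbitrarily far. The insensitivity of integrated depths to short excursions is also discussed by Narisetty and Nair (2016).

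## Appendix

We write $\xi=X-\mu$ and $\xi_i=X_i-\mu$, and $\varepsilon_i$ denotes independent random signs. Suprema over $U$ can be taken over a countable weak* dense subset. We use two standard tools.

**(T1)** Let $\zeta_i$ be independent copies of $\zeta$, with $E\|\zeta\|<\infty$, and put $S=E\|\sum_{i\le n}\varepsilon_i\zeta_i\|$. Let $\varphi$ be $\ell$-Lipschitz with $\varphi(0)=0$, and put $F=\sup_U\sum_{i\le n}\varphi(f(\zeta_i))$. Symmetrization and contraction (Ledoux and Talagrand 1991, Chapters 4 and 6) give

$$EF\le n\sup_UE\varphi(f(\zeta))+2\ell S.$$

If also $|\varphi|\le b$ and $\sup_UE\varphi(f(\zeta))^2\le v^2$, the inequality of Bousquet (2002) gives, with probability at least $1-e^{-m}$,

$$F\le n\sup_UE\varphi(f(\zeta))+C(\ell S+v\sqrt{nm}+bm).$$

**(T2)** Let $A\subset B^n$ have probability at least $1/2$ under a product measure. With probability at least $1-4\cdot2^{-2m}\ge1-4e^{-m}$, the random point $x$ has the following property. There are $x^1,x^2\in A$ and disjoint sets $I_1,I_2$, covering all but at most $2m$ indices, such that $x_i=x_i^l$ for $i\in I_l$. This is Theorem 3.1.1 of Talagrand (1995), with two control points.

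**Lemma A.1.** *In the setting of (T1), let $\rho>0$, $\tau=\rho/m$ and $\chi(x)=\min(x^2/\tau,|x|)$. Suppose that*

$$S\le\rho,\qquad n\|E\zeta\|\le\rho,\qquad n\sup_UE\chi(f(\zeta))\le\rho .$$

*Then with probability at least $1-5e^{-m}$ there is a set $K$, missing at most $2m$ indices, such that*

$$\Big\|\sum_K\zeta_i\Big\|\le C\rho,\qquad \Big\|\sum_J\zeta_i\Big\|\le12\rho+|J|\tau\quad\text{for all }J\subset K.$$

*Proof.* Put $F(I)=\sup_U\sum_I(|f(\zeta_i)|-\tau)_+$. This is monotone and subadditive in $I$. Since $(|x|-\tau)_+\le\chi(x)$, (T1) gives $EF(\{1,\dots,n\})\le3\rho$. Apply (T2) to the set where this variable is at most $6\rho$. We obtain $K=I_1\cup I_2$ with $F(K)\le12\rho$, which proves the second bound.

Let $\psi(x)$ be $x$ clipped to $[-\tau,\tau]$. Then $|x-\psi(x)|\le\chi(x)$ and $\psi^2\le\tau\chi$. Hence $n|E\psi(f(\zeta))|\le2\rho$, and (T1) applies with $v^2=\tau\rho/n$ and $b=\tau$. With probability at least $1-e^{-m}$ it gives $\sup_U\sum_{i\le n}\psi(f(\zeta_i))\le C\rho$. Therefore

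$$\sum_Kf(\zeta_i)\le C\rho+2m\tau+F(K)$$

for all $f\in U$, which proves the first bound. ∎

If the value of $\rho$ chosen in a proof below is zero, use any positive value and let it decrease to zero.

### Proof of Theorem 3.1(a)

*Step 1: a factorization through Hilbert space.* We show that $\xi=TZ$, where $T:\ell^2\to B$ has norm at most one and $Z$ is a centered measurable function of $\xi$ with

$$E\|Z\|^2\le2\kappa^2\gamma^2,\qquad\sup_{\|v\|\le1}E\langle v,Z\rangle^2\le2\sigma^2. \tag{A.1}$$

Both $T$ and $Z$ depend on the law, but the estimate does not use them.

Let $\mathcal H$ be the closure in $L^2(P)$ of $\{f(\xi):f\in B^*\}$. The map $f(\xi)\mapsto f(G)$ extends to an isometry $h\mapsto\tilde h$. Define $u:\mathcal H\to B$ by $uh=E(\tilde hG)$. Then $f(uh)=\langle h,f(\xi)\rangle$, so $\|u\|\le\sigma$.

Suppose that $\sum_l\langle h,h_l\rangle^2\le\|h\|^2$ for all $h\in\mathcal H$. The covariance of $\sum g_luh_l$ is then dominated by that of $G$. Gaussian comparison and the cotype inequality give $\sum\|uh_l\|^2\le\kappa^2\gamma^2$. In other words, $u$ is 2-summing with constant $\kappa\gamma$. Pietsch's theorem (Diestel, Jarchow and Tonge 1995, Theorem 2.12) provides a positive operator $A$ with

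$$\|uh\|^2\le\langle Ah,h\rangle,\qquad\operatorname{tr}A\le\kappa^2\gamma^2.$$

Let $(e_j)$ be an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_j$, and put $\lambda_j=2\min(\alpha_j,\sigma^2)$. Split $h$ according to whether $\alpha_j\le\sigma^2$. Use the last display on the first part and $\|u\|\le\sigma$ on the second. This gives

$$\|uh\|^2\le\sum\lambda_j\langle h,e_j\rangle^2.$$

So the map $T$ that sends the $j$th unit vector to $ue_j/\sqrt{\lambda_j}$, or to zero if $\lambda_j=0$, has norm at most one.

The $e_j$ are centered orthonormal random variables, so $Z=(\sqrt{\lambda_j}\,e_j)_j$ satisfies (A.1). For each $f$, almost surely,

$$f(TZ)=\sum\langle e_j,f(\xi)\rangle e_j=f(\xi).$$

Separability gives $TZ=\xi$.

*Step 2: a good subsample.* Put $\rho=\sqrt{2n}(\kappa\gamma+\sigma\sqrt m)$ and $\tau=\rho/m$. By (A.1), Lemma A.1 applies to the $Z_i$ and gives a set $K$. Also, (T1) with $\varphi(x)=\min(x^2,\tau^2)$ gives, with probability at least $1-e^{-m}$,

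$$W:=\sup_{\|v\|\le1}\sum_{i\le n}\min(\langle v,Z_i\rangle^2,\tau^2)\le Cm\tau^2 .$$

We now use Gaussian rounding and duality, as in Depersin and Lecué (2022a) and Diakonikolas, Kane and Pensia (2020). Let $Q$ be a positive operator of trace at most one on the span of the $Z_i$, and let $g\sim N(0,Q)$. A standard normal variable $g_1$ satisfies $E\min(g_1^2,1)\ge1/2$. Hence

$$\sum_i\min(\langle QZ_i,Z_i\rangle,\tau^2)\le2E_g\sum_i\min(\langle g,Z_i\rangle^2,\tau^2)\le2E_g(1+\|g\|^2)\,W\le4W.$$

The left side is the minimum over $w\in[0,1]^n$ of

$$\sum_i\big[w_i\langle QZ_i,Z_i\rangle+(1-w_i)\tau^2\big].$$

By the minimax theorem, a single $w$ makes this sum at most $4W$ for every $Q$. The set $K'=\{i:w_i\ge1/2\}$ therefore misses at most $8W/\tau^2\le Cm$ indices. It also satisfies $\sum_{K'}\langle v,Z_i\rangle^2\le8W$ for $\|v\|\le1$.

Let $\Gamma$ consist of the uncontaminated indices in $K\cap K'$. Applying $T$, we find that with probability at least $1-6e^{-m}$,

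$$|\Gamma^c|\le C_1m,\qquad\Big\|\sum_\Gamma\xi_i\Big\|\le C\rho,\qquad\sup_U\sum_\Gamma f(\xi_i)^2\le\Lambda:=\frac{C_2\rho^2}{m}, \tag{A.2}$$

where $C_1\ge1$.

*Step 3: the ordering.* Take $C_0=24C_1$. Since H2 remains true when $m$ increases, replace $m$ by $\lfloor k/(8C_1)\rfloor$. This raises $m$ by at least 2, so it suffices to bound the failure probability by $7e^{-m}$. We now have $8C_1m\le k\le16C_1m$.

Condition on data satisfying (A.2). If $|I|\ge n-k$, then $|I\cap\Gamma|\ge n/4$ and $|I\setminus\Gamma|\le|I|/8$. Splitting a sum of squares between and within groups gives

$$|I\cap\Gamma|\,f(\bar Y_{I\cap\Gamma}-\bar Y_I)^2\le\frac{|I\setminus\Gamma|}{|I|}\,V_I(f). \tag{A.3}$$

Since $V_{I\cap\Gamma}(f)\le\Lambda$, it follows that

$$\sum_{I\cap\Gamma}f(Y_i-\bar Y_I)^2\le\Lambda+\tfrac18V_I(f).$$

If $\sup_UV_I>8\Lambda$, the chosen $f$ has $V_I(f)>4\Lambda$. The removed index then lies outside $\Gamma$ with conditional probability at least $1/2$.

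Now let $I$ be the set left after $k$ removals. Each $V_I(f)$ decreases as the set shrinks. So if $\sup_UV_I>8\Lambda$, all $k$ removals were of the kind just described, while at most $k/8$ of them fell outside $\Gamma$. The probability of this event is at most

$$P\big(\operatorname{Bin}(k,1/2)\le k/8\big)\le e^{-9k/32}\le e^{-m}.$$

Outside this event, (A.3) gives $\|\bar Y_I-\bar Y_{I\cap\Gamma}\|\le C\sqrt{m\Lambda}/n$. By (A.2) and the Cauchy–Schwarz inequality on $\Gamma\setminus I$,

$$\|\bar Y_{I\cap\Gamma}-\mu\|\le\frac4n\big(C\rho+\sqrt{k\Lambda}\big).$$

Both bounds are at most $C\rho/n$, and $\hat\mu_k=\bar Y_I$. ∎

### Proof of Theorem 3.1(b) and (c)

Take nonzero $x_1,\dots,x_d\in B$ and put $R^2=\sum\|x_l\|^2$. Let $\xi$ take each of the values $\pm Rx_l/\|x_l\|$ with probability $\|x_l\|^2/(2R^2)$. Then $\|\xi\|=R$, and H1 holds for $X=\mu+\xi$ with $G=\sum g_lx_l$. Suppose that

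$$R>8n^2L\gamma. \tag{A.4}$$

In case (b), $B$ is infinite dimensional, and we choose $\mu$ at distance greater than $2L\gamma$ from the span of the $x_l$. Then $\|\sum c_iX_i-\mu\|\le L\gamma$ forces $|\sum c_i-1|<1/2$. In case (c), take $\mu=0$; there $\sum c_i=1$ by assumption.

In either case, a combination within $L\gamma$ of $\mu$ has $|c_i|\ge1/(2n)$ for some $i$. For this index,

$$\operatorname{dist}(\xi_i,F_i)\le2nL\gamma,\qquad F_i=\operatorname{span}\{\mu,\ \xi_j:j\ne i\}. \tag{A.5}$$

The space $F_i$ has dimension at most $n$ and is independent of $\xi_i$. An Auerbach basis and the Hahn–Banach theorem give a projection $\Pi_i$ onto $F_i$ with $\|\Pi_ix\|\le\sum_{j\le n}|f_j(x)|$. Here the $f_j\in U$ depend only on $F_i$. Thus $\|\Pi_i\|\le n$ and $E\|\Pi_i\xi_i\|\le n\sigma\le n\gamma$.

On the event (A.5),

$$R=\|\xi_i\|\le2n(n+1)L\gamma+\|\Pi_i\xi_i\|\le R/2+\|\Pi_i\xi_i\|.$$

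By Markov's inequality and a union bound, (A.5) holds for some $i$ with probability at most $2n^2\gamma/R$.

If $B$ does not have cotype 2, the ratio $R/\gamma$ can be made arbitrarily large, which proves (b). In case (c), the probability is less than $1/4$ under (A.4). So (A.4) fails for every finite family, which is the claimed cotype inequality.

The equivalence in the theorem follows from (a) with $k=\lceil C_0m\rceil$, and from (b), since (1.1) is at most $2\gamma$ when $m\le n$. ∎

### Proof of Theorem 3.2(a) and Remark 3.1

Put $a=2q$ and replace $m$ by $\lfloor k/5\rfloor$. This raises $m$ by at least 3, so it suffices to bound the failure probability by $9e^{-m}$. We now have $5m\le k\le10m$.

*Step 1: a deterministic comparison.* For any sets $I,I'$ of size $n-k$,

$$\|\bar z^I-\bar z^{I'}\|\le\frac8n\big(D(I)+D(I')\big). \tag{A.6}$$

To see this, let $J=I\cap I'$, so that $|J|\ge n/2>4a$. At each $t$, we have $z_i^I(t)=Y_i(t)=z_i^{I'}(t)$ for all but at most $4a$ indices in $J$. In particular, the two families share a value at $t$. Hence

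$$\sum_J|z_i^I-z_i^{I'}|\le4a(R^I+R^{I'}).$$

Also $\sum_J(z_i^I-\bar z^I)=-\sum_{I\setminus J}(z_i^I-\bar z^I)$ with $|I\setminus J|\le k$, and likewise for $I'$. The triangle inequality now gives $|J|\,\|\bar z^I-\bar z^{I'}\|\le4(D(I)+D(I'))$, which proves (A.6).

It remains to find one set $I$ for which $D(I)$ and $n\|\bar z^I-\mu\|$ are small.

*Step 2: pointwise moments.* Since $B\subset L^1$, its random elements have jointly measurable versions. If $Z$ is such an element and $y\in B$, then

$$(E|Z(t)|^q)^{1/q}\le y(t)\ \text{ a.e.}\quad\Longrightarrow\quad E\|Z\|\le M\|y\|. \tag{A.7}$$

For simple $Z$ this follows from (3.1). For bounded $Z$, approximate by conditional expectations on finite σ-fields, which preserve the hypothesis by Jensen's inequality. In general, multiply by $\mathbf 1_{\{\|Z\|\le r\}}$ and let $r\to\infty$.

Put $s=\sqrt{\pi/2}\,E|G|\in B$, so that $\|s\|\le2\gamma$. Let $A_jx(t)$ be the average of $x$ over the dyadic interval of length $2^{-j}$ containing $t$. By H1, $A_j\xi(t)$ is centered, with standard deviation

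$$\sqrt{\pi/2}\,E|A_jG(t)|\le A_js(t).$$

By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t$ we have $A_js(t)\to s(t)$ and, almost surely, $A_j\xi(t)\to\xi(t)$. Uniform integrability and Fatou's lemma give

$$E\xi(t)=0,\qquad E\xi(t)^2\le s(t)^2\quad\text{a.e.}$$

Where $s(t)=0$, $\xi(t)$ vanishes almost surely and the pointwise bounds below are trivial.

*Step 3: an auxiliary clipped sample.* Let $h=\sqrt n\,s$. Let $\zeta_i$ be $\xi_i$ clipped pointwise to $[-h,h]$, and let $\eta_i=\xi_i-\zeta_i$. Since $|\eta|\le\xi^2/h$, we have $E|\eta(t)|\le h(t)/n$. Therefore

$$n\|E\zeta\|\le\|h\|,\qquad n\sup_UE|f(\eta)|\le\|h\|.$$

The second bound uses $|f(\eta)|\le|f|(|\eta|)$, where the modulus $|f|$ is a positive functional in $U$.

At each $t$, the variables $\varepsilon_i\zeta_i(t)$ are bounded by $h(t)$ and have total variance at most $h(t)^2$. By Bernstein's inequality, their sum has $L^q$ norm at most $Cqh(t)$. So (A.7) gives $E\|\sum\varepsilon_i\zeta_i\|\le CqM\|h\|$.

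Finally, the inequality $\chi(x-y)\le4x^2/\tau+4|y|$ gives

$$n\sup_UE\chi(f(\zeta))\le4n\sigma^2/\tau+4\|h\|.$$

Lemma A.1 thus applies to the $\zeta_i$ with

$$\rho=C_3\sqrt n\,(qM\gamma+\sigma\sqrt m),$$

for a large enough $C_3$. Let $K$ be the set it provides.

*Step 4: few curves are large at the same time.* For a set $I$, let $H_r(I)(t)$ be the sum of the numbers $|\eta_i(t)|$, $i\in I$, with the $r$ largest omitted. This is monotone in $I$. For disjoint sets,

$$H_{2q}(I_1\cup I_2)\le H_q(I_1)+H_q(I_2). \tag{A.8}$$

Let $N_t(x)=\#\{i\le n:|\xi_i(t)|>x\}$. Then

$$H_q(\{1,\dots,n\})(t)=\int_{h(t)}^\infty(N_t(x)-q)_+\,dx.$$

The variable $N=N_t(x)$ is binomial, with mean at most $h(t)^2/x^2$. Moreover,

$$E(N-q)_+^q\le E\,N(N-1)\cdots(N-q+1)\le(EN)^q.$$

By Minkowski's inequality, the integral has $L^q$ norm at most $\int_{h(t)}^\infty h(t)^2x^{-2}dx=h(t)$. Hence (A.7) gives $E\|H_q(\{1,\dots,n\})\|\le M\|h\|$.

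Apply (T2) to the set where this norm is at most $2M\|h\|$, and use (A.8). With probability at least $1-4e^{-m}$ there is a set $K'$, missing at most $2m$ indices, such that $H:=H_a(K')$ satisfies $\|H\|\le4M\|h\|$.

*Step 5: conclusion.* Since $k\ge5m$, we can choose a set $I\subset K\cap K'$ of $n-k$ uncontaminated indices. At each $t$, all but at most $a$ of them satisfy $|\xi_i|\le h+H$. Both Winsorizing levels are therefore within $h+H$ of $\mu$, so

$$|z_i^I-\mu|\le h+H,\qquad R^I\le2(h+H).$$

At each $t$, set aside the indices changed by Winsorizing and those omitted in the definition of $H$. There are at most $3a$ of them. For the others, $z_i^I-\mu-\zeta_i=\eta_i$. Thus

$$\sum_I|z_i^I-\mu-\zeta_i|\le3a(2h+H)+H,$$

and the right side has norm at most $CqM\|h\|\le C\rho$.

Combine this with Lemma A.1, noting that $k\tau\le10\rho$ and $|K\setminus I|\le k$. We get $\|\sum_J(z_i^I-\mu)\|\le C\rho$, both for $J=I$ and for every $J\subset I$ with $|J|\le k$. Consequently $D(I)\le C\rho$ and $\|\bar z^I-\mu\|\le C\rho/n$. Since $D(\hat I)\le D(I)$, inequality (A.6) proves Theorem 3.2(a).

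For Remark 3.1, note that (A.6) holds with $a=0$ in any Banach space. Apply Lemma A.1 directly to $\zeta_i=\xi_i$, with $\rho=2nE\|\bar X_n-\mu\|+\sigma\sqrt{nm}$. Any set $I\subset K$ of $n-k$ uncontaminated indices has $D(I)\le C\rho$ and $\|\bar Y_I-\mu\|\le C\rho/n$. Again (A.6) concludes the proof. ∎

### Proof of Theorem 3.2(b) and Theorem 3.3

We combine the limited independence of random polynomials (Joffe 1974) with interpolation between a given norm and a Hilbert norm (Pisier 1979).

*The laws.* Fix $n$ and a prime $N>2n$. Let $\mathcal P$ be the set of polynomials of degree at most $n$ over the field $\mathbb F_N$. Index the coordinates of $\mathbb C^{N^2}$ by $\mathbb F_N^2$. For $\pi\in\mathcal P$, let $P_\pi$ be the law of the unit vector at $(u,\pi(u))$, with $u$ uniform on $\mathbb F_N$. Let $\mu_\pi$ be its mean.

Draw $\pi$ uniformly from $\mathcal P$. Given $n$ observations from $P_\pi$, the polynomial is uniform among those passing through the observed points, and there are at least $N$ of these. Suppose that the $\mu_\pi$ are at mutual distances at least $\delta$ in some normed space. Any point is at distance less than $\delta/2$ from at most one of them. So for every estimate there is a $\pi$ with

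$$P_\pi(\|\hat\mu-\mu_\pi\|<\delta/2)\le1/N. \tag{A.9}$$

*The norms.* Put

$$f_\pi(x)=\sum_ux(u,\pi(u)),\qquad\|x\|_{(0)}=\max\Big(\|x\|_\infty,\ \max_{\pi\in\mathcal P}|f_\pi(x)|\Big).$$

Let $\|\cdot\|_{(1)}$ be the Euclidean norm. For $0<\theta<1$, let $\|\cdot\|_{(\theta)}$ be the complex interpolation norm between these two. We use three facts from Bergh and Löfström (1976, Sections 4.1 and 5.1):

- $\|x\|_{(\theta)}\le\|x\|_{(0)}^{1-\theta}\|x\|_{(1)}^\theta$;
- norms of linear maps obey the same inequality;
- interpolating a finite $\ell^\infty$ sum with a finite $\ell^2$ sum gives the $\ell^{2/\theta}$ sum of the interpolated spaces.

Distinct polynomials in $\mathcal P$ agree at no more than $n$ points. So $f_\pi(\mu_\pi-\mu_{\pi'})\ge1/2$ for $\pi'\ne\pi$. The functional $f_\pi$ has norm at most 1 at $\theta=0$ and norm $\sqrt N$ at $\theta=1$. The means are therefore separated in $\|\cdot\|_{(\theta)}$ by

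$$\delta=\tfrac12N^{-\theta/2}.$$

Under $P_\pi$, the variable $f_\pi(X)$ is constant. Every other functional in the definition of $\|\cdot\|_{(0)}$ gives a Bernoulli variable with parameter at most $n/N$. There are at most $2N^{n+1}$ of them. The standard bound for Gaussian maxima gives $E\|G\|_{(0)}^2\le Cn^2(\log N)/N$, while $E\|G\|_{(1)}^2\le1$. By Hölder's inequality, in the norm $\|\cdot\|_{(\theta)}$,

$$\gamma\le\Big(\frac{Cn^2\log N}{N}\Big)^{(1-\theta)/2}.$$

For fixed $n$ and $0\le\theta<1/2$, it follows that

$$\delta/\gamma\to\infty\quad\text{as }N\to\infty. \tag{A.10}$$

*Spaces without finite cotype.* The real vectors with the norm $\|\cdot\|_{(0)}$ form a subspace of some $\ell^\infty_d$. A space without finite cotype contains every $\ell^\infty_d$ with distortion at most 2 (Maurey and Pisier 1976). Carry the laws $P_\pi$ into $B$ by such an embedding. Then (A.9) and (A.10), with $\theta=0$, prove Theorem 3.2(b).

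*A uniformly convex space.* Let $q>4$ and $\theta=2/q<1/2$. The map $(x,y)\mapsto(x+y,x-y)$ has norm at most 2 on an $\ell^\infty$ sum, and norm $\sqrt2$ on a Hilbert sum. Interpolation gives Clarkson's inequality for $\|\cdot\|_{(\theta)}$:

$$\|x+y\|^q+\|x-y\|^q\le2^{q-1}(\|x\|^q+\|y\|^q).$$

Let $B$ be the $\ell^q$ sum of these spaces over all $n$ and all primes $N>2n$, regarded as a real space. It is separable and satisfies the same inequality, so it is uniformly convex.

A change of variables turns the inequality into $\|x\|^q+\|y\|^q\le E\|x+\varepsilon y\|^q$. By induction, $\sum\|x_l\|^q\le E\|\sum\varepsilon_lx_l\|^q$. Kahane's inequality and the contraction principle then show that $B$ has cotype $q$.

Each summand embeds isometrically in $B$, so (A.9) and (A.10) prove Theorem 3.3. ∎
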